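# Fibonacci Search with Multiple Probes in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on the grid $[n]^d$ is totally unimodal if every axis-parallel box has exactly one local minimum. For $d=1$ this is the hypothesis of Fibonacci search. We determine, for every fixed $d$, how many rounds are needed to locate the minimum with $k$ simultaneous probes per round.

The answer is $(1+o(1))(\log n/\log k)^d$ when both $k$ and $\log n/\log k$ tend to infinity, and it has order $(\log n/\log(k+1))^d$ for all $1\le k\le n$. Both statements hold with or without randomization. For deterministic search with a single probe, the answer is $(1+o(1))(\log_2 n)^{d-1}(\log_\phi n)/d!$, where $\phi$ is the golden ratio.

**Keywords:** *Fibonacci search, parallel search, unimodal function, query complexity*

## 1 Introduction

A *box* is a product of integer intervals, and a *slice* of a box is obtained by fixing some coordinates. Two points are *neighbors* if they differ by a unit vector $e_j$. We call $f:[n]^d\to\mathbb R$ *totally unimodal* if, in every box, exactly one point has no neighbor in the box with a smaller value. That point is then the unique minimizer of the box.

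A search proceeds in rounds and evaluates $f$ at up to $k$ points per round. Let $R_d(n,k)$ be the least number of rounds in which a deterministic search always locates the minimizer. Let $\widetilde R_d(n,k)\le R_d(n,k)$ be the corresponding number for randomized searches that succeed with probability at least $2/3$ on every $f$. Throughout, $d$ is fixed, $n\ge2$, and implicit constants may depend on $d$.

For $d=1$, Fibonacci search is optimal and takes $\log_\phi n+O(1)$ probes, where $\phi=(1+\sqrt5)/2$ [7]. Optimal plans with $k$ probes are due to Avriel and Wilde [1] and to Karp and Miranker [6]. Lin and Tsai [9], our starting point, compute the shrinking factors of balanced $k$-probe plans. These factors are about $2/k$, so roughly $\log n/\log k$ rounds are used.

Krolak and Cooper [8] extended Fibonacci search to several variables and left its optimality open. Nesting one-variable searches takes about $(\log_\phi n)^d$ probes. If $k^{1/d}$ probes are given to each level, it takes about $(d\log n/\log k)^d$ rounds. The closest earlier work is that of Demaine and Langerman [3], who studied totally unimodal matrices and proved bounds of order $\log^2n$ for $d=2$, $k=1$.

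We prove the following.

**(A)** If $k\to\infty$ and $\log n/\log k\to\infty$, then $R_d(n,k)$ and $\widetilde R_d(n,k)$ both equal
$$(1+o(1))\left(\frac{\log n}{\log k}\right)^d .$$

**(B)** Uniformly for $1\le k\le n$, both are $\Theta\big((\log n/\log(k+1))^d\big)$.

**(C)** As $n\to\infty$,
$$R_d(n,1)=(1+o(1))\,\frac{(\log_2n)^{d-1}\log_\phi n}{d!}.$$

Our lower bounds release the outcome of an outer comparison only after an inner search has been completed. This device is known from lower bounds for Tarski fixed points [4], and has recently been iterated there [2, 10]. Here it must be made compatible with total unimodality, with simultaneous probes, and with exact leading constants.

The upper bounds rest on three observations. In each, $B$ is a box with minimizer $z$. A *threshold* is a question "is $z_j>t$?" that divides $B$ into two nonempty parts.

**Observation 1** *Let $p$ minimize $f$ on the slice $x_j=t$ of $B$. Then $z_j>t$ if and only if $f(p+e_j)<f(p)$.*

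**Proof.** Neighbors have different values. Let $B'=\{x\in B:x_j\ge t\}$. If $f(p+e_j)>f(p)$, then $p$ is the minimizer of $B'$, so $z_j\le t$. Otherwise the minimizer $q$ of $B'$ has $q_j>t$. All its neighbors in $B$ then lie in $B'$, so $q=z$. □

Thus answering a threshold costs a search in dimension $d-1$. Partial information on a pair of thresholds is much cheaper.

**Observation 2** *For thresholds $z_i>s$ and $z_j>t$ with $i\ne j$, four searches in slices of dimension $d-2$ exclude one of the four pairs of answers.*

**Proof.** Let $G(a,b)=\min\{f(x):x\in B,\ x_i=a,\ x_j=b\}$. A local minimum of $G$ in a rectangle lifts to a local minimum of $f$ in the corresponding box, so $G$ is totally unimodal.

Compute $G$ on $\{s,s+1\}\times\{t,t+1\}$. By symmetry, suppose that the largest value is at $(s+1,t+1)$. By unimodality along lines, $G$ is larger still at $(s+2,t+1)$ and $(s+1,t+2)$, when these points exist. Hence $(s+1,t+1)$ minimizes $G$ on the quadrant $a>s$, $b>t$. It is not the global minimizer, so this quadrant is excluded. □

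Fix an integer $M\ge2$. A box has *size* $\ell$ if each side has at most $M^\ell$ points.

**Observation 3 (Few survivors)** *Let $d\ge2$ and let $B$ have size $\ell\ge1$. Cut each side into at most $M$ intervals, so as to form boxes of size $\ell-1$. After $O(M^2)$ searches in slices of dimension $d-2$, all chosen in advance, at most $dM$ of these boxes remain candidates for containing $z$.*

**Proof.** The cuts define $m\le d(M-1)$ thresholds, and each small box is identified by its vector of $m$ answers. For two thresholds on the same coordinate, one pair of answers is impossible. For two on different coordinates, we exclude one pair by Observation 2. By the Sauer–Shelah lemma [11], a family of binary vectors of length $m$ that omits a pattern on every pair of positions has at most $m+1$ members. □

We call the surviving boxes the *children* of $B$.

## 2 Main Results

We first give the two searches. The parallel one works on future boxes before it knows that they will be needed, and gives them more probes as they come closer.

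**Theorem 1 (Multiple-probe search)** *The upper bounds in (A) and (B) are attained deterministically.*

**Proof.** Put $W_d(\ell)=\binom{\ell+d-1}{d}$, so that $W_d(\ell)=\sum_{u=1}^{\ell}W_{d-1}(u)$. For each fixed $r\ge1$ we construct a procedure $P(d,r)$ with $O(M^{r+d-1})$ probes per round. Run for $t$ rounds on a box of size $\ell\le L$, it confines the minimizer to a sub-box of size $\ell'\le\ell$, where
$$W_d(\ell')\le\max\{0,\;W_d(\ell)-W_d(r)\,t+O(L^{d-1})\}.\tag{1}$$
The constants in this proof depend on $d$ and $r$, but not on $M$.

For $d=1$, answer up to $M^r-1$ evenly spaced thresholds per round, with two probes each. The size drops by $r$.

For $d\ge2$, maintain a tree whose root is the current box and whose branching is given by Observation 3. Each node of positive size has at most $dM$ *jobs*, namely the slice searches that answer its thresholds by Observation 1. When the root has size $\ell\ge1$, one *period* consists of three steps.

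1. Extend the tree to depth $\min(r,\ell)$. The slices of dimension $d-2$ are searched by $P(d-2,1)$, or by a single probe if $d=2$. This takes $O(L^{d-2})$ rounds.
2. Simultaneously for all $j<r$, run each job at depth $j$ with $P(d-1,r-j)$, starting from the sub-box it had reached before. Do this for
$$\tau(\ell)=\lceil W_{d-1}(\ell)/W_d(r)\rceil+CL^{d-2}$$
rounds, where $C$ is a large integer constant.
3. Answer the thresholds of the root. Make the child containing the minimizer the new root, and retain the work done in its subtree.

In the first $r-1$ periods, we also run the jobs of the root to completion before step 3. This costs $O(L^{d-1})$ rounds in all.

In any later period, the root has spent one period at each of the depths $r-1,\dots,0$. In each of them step 2 lasted at least $\tau(\ell)$ rounds. By induction, each of its jobs either is complete or has had its value of $W_{d-1}$ reduced by at least
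$$\tau(\ell)\sum_{u=1}^rW_{d-1}(u)-O(L^{d-2})\ge W_{d-1}(\ell).$$
So these jobs are complete, and step 3 takes one round.

Step 1 uses $O(M^{r-1}\cdot M^2\cdot M^{d-2})$ probes per round. Step 2 uses $O(M^{j+1}\cdot M^{r-j+d-2})$ at depth $j$. Both are $O(M^{r+d-1})$.

Apart from the initial cost, a period takes $W_{d-1}(\ell)/W_d(r)+O(L^{d-2})$ rounds and lowers $W_d$ by $W_{d-1}(\ell)$. There are at most $L$ periods, and an unfinished period wastes $O(L^{d-1})$ rounds. This proves (1).

Now take $M=\lfloor(ck)^{1/(r+d-1)}\rfloor$ for a small constant $c$, and $L=\lceil\log_Mn\rceil$. The search ends after
$$W_d(L)/W_d(r)+O(L^{d-1})\le(L/r)^d+O(L^{d-1})$$
rounds. Under the hypotheses of (A), this is
$$(1+o(1))\left(\frac{r+d-1}{r}\right)^d\left(\frac{\log n}{\log k}\right)^d,$$
and $r$ is arbitrary. For (B), take $r=1$. If $k$ is too small to give $M\ge2$, use $M=2$ and make the $O(1)$ probes of each round one at a time. □

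**Theorem 2 (Single-probe search)** *$R_d(n,1)\le(1+o(1))(\log_2n)^{d-1}(\log_\phi n)/d!$.*

**Proof.** We use the theorem of Gilbert and Moore [5]: for ordered items with positive weights $w_i$ of sum $W$, some binary search finds item $i$ within $\log_2(W/w_i)+2$ threshold questions.

Compute the children of the current box. Find the correct child one coordinate at a time, weighting each interval by the number of remaining children that use it. The logarithms telescope, so at most $b=\log_2(dM)+2d$ thresholds are asked.

Let $t_d(\ell)$ be the number of probes used to find the minimizer and its value in a box of size $\ell$. Then $t_0=1$, Fibonacci search gives $t_1(\ell)\le\ell\log_\phi M+O(1)$, and
$$t_d(\ell)\le t_d(\ell-1)+b\,(t_{d-1}(\ell)+1)+O(M^2)\,t_{d-2}(\ell).$$
For fixed $M$, induction gives $t_d(\ell)\le b^{d-1}(\log_\phi M)\,\ell^d/d!+O_M(\ell^{d-1})$. Put $\ell=\lceil\log_Mn\rceil$. Since $b/\log_2M\to1$ as $M\to\infty$, the theorem follows. □

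Both lower bounds use one family of functions, built from nested surfaces that are transversal to the axes. Let $A$ be the $d\times d$ matrix with $A_{ij}=j^{i-1}$, and write $y=Ax$. Then $y_1=x_1+\dots+x_d$. Every minor formed by the first $m$ rows and any $m$ columns is a nonzero Vandermonde determinant. Distances are measured in the maximum norm.

Fix a sufficiently small constant $\eta>0$. For each $i$, let $h_i$ be an $\eta$-Lipschitz function of $y_{>i}=(y_{i+1},\dots,y_d)$, so that $h_d$ is a constant. We require $h_i$ to be piecewise affine, with rational coefficients and locally finitely many pieces. Put
$$\psi_i=y_i-h_i(y_{>i}),\qquad V_m=\{x\in\mathbb R^d:\psi_1=\dots=\psi_m=0\}.$$
Thus $V_0=\mathbb R^d$, and $V_d$ is a single point.

Choose $\omega_j\in(0,1)$ such that $1,\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$. The *cell* of $p\in\mathbb Z^d$ is $C(p)=p+\prod_j[\omega_j-1,\omega_j]$. The *level* of $p$ is the largest $m$ such that $C(p)$ meets $V_m$.

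**Lemma 1** *If $p$ has level $m<d$, then $\psi_{m+1}$ has a constant sign $\sigma$ on $C(p)\cap V_m$, called the sign of $p$.*

*For distinct points $p,q$ of level $0$ and the same sign $\sigma$, say that $q$ lies beyond $p$ if $\sigma(q-p)\ge0$ coordinatewise. On a given grid, let $F$ be a positive function on the points of level $0$ such that $F(q)>F(p)$ whenever $q$ lies beyond $p$. Then the following function is totally unimodal:*
$$f(p)=\begin{cases}F(p),&m=0,\\[2pt] -m+\frac1\pi\arctan\Big(\min\limits_{C(p)\cap V_m}\sigma y_{m+1}\Big),&0<m<d,\\[2pt] -d,&m=d.\end{cases}$$

**Proof.** Call the coordinate $x_j$ *free* if $x_j\notin\omega_j+\mathbb Z$. For any $x,x'$ we have $\psi(x')-\psi(x)=A'(x'-x)$ for some matrix $A'$ within $O(\eta)$ of $A$. We need three facts.

(a) *Every $x\in V_m$ has at least $m$ free coordinates.* The point satisfies $m$ rational affine equations. Their linear parts are close to the first $m$ rows of $A$, and hence independent. Eliminating fewer than $m$ free coordinates would leave a nontrivial rational relation among $1$ and the $\omega_j$.

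(b) *If $x\in V_m$, $|I|=m$ and $j\notin I$, then a small change of $x_j$ can be compensated by a small change of $x_I$ so as to remain in $V_m$.* Indeed, let $A_I$ consist of the first $m$ rows of $A$ and the columns in $I$. The map $x_I\mapsto x_I-A_I^{-1}(\psi_1,\dots,\psi_m)(x)$ is a contraction, and its fixed point depends continuously on $x_j$.

(c) *If $x,x'\in V_m$, $|I|=m<d$, and $\chi$ is $\psi_{m+1}$ or $y_{m+1}$, then*
$$\chi(x')-\chi(x)=\sum_{j\notin I}c_j(x'_j-x_j),$$
*where $c_j\ne0$ has a sign $\varepsilon(I,j)$ depending only on $I$ and $j$.* To see this, eliminate $x'_I-x_I$ using the first $m$ rows of $A'$. Up to a fixed sign, $c_j$ is a quotient of two determinants, each close to a nonzero minor of $A$.

Let $D$ be the union of the cells of a box. Call $x\in V_m\cap D$ *$\sigma$-extreme in $D$* if there is a set $I$ of $m$ free coordinates with the following property. For each $j\notin I$, the coordinate $x_j$ is at the lower end of its range in $D$ when $\sigma\varepsilon(I,j)>0$, and at the upper end otherwise.

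By (a)–(c), a local minimizer of $\sigma\psi_{m+1}$ or of $\sigma y_{m+1}$ on $V_m\cap D$ is $\sigma$-extreme. By (c), a $\sigma$-extreme point is the unique global minimizer of both. This is the reduced-cost criterion of linear programming.

Let $p$ have level $m<d$. The part of $C(p)\cap V_m$ where $\psi_{m+1}>0$ is compact and relatively open. If it is nonempty, it contains a local, hence global, minimizer of $\psi_{m+1}$. This proves that the sign is constant.

Now suppose that $p$ has no smaller neighbor in a box $B$, and let $D$ be the union of the cells of $B$. We show that $p$ is the strict minimizer of $B$. If $p$ has level $d$, this holds because, by (a), only one cell contains $V_d$. Otherwise, let $x$ minimize $\sigma y_{m+1}$ on $C(p)\cap V_m$. It is $\sigma$-extreme in $C(p)$, with some set $I$.

Suppose that for some $j\notin I$ the coordinate $x_j$ is not at the corresponding end of $D$. The neighbor $q$ across that face lies in $B$, and $x\in C(q)$. So $q$ has either a higher level, or the same level and sign. In the latter case, if $m>0$, then (b) and (c) lower $\sigma y_{m+1}$ inside $C(q)$. If $m=0$, then $q=p-\sigma e_j$, and $p$ lies beyond $q$. In every case $f(q)<f(p)$, a contradiction.

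Hence $x$ is $\sigma$-extreme in $D$, and $\sigma\psi_{m+1}>0$ on $V_m\cap D$. Every other $q\in B$ therefore has a lower level, or has level $m$ and sign $\sigma$. In the latter case, $x\notin C(q)$ if $m>0$, and $q$ lies beyond $p$ if $m=0$. Thus $f(q)>f(p)$. □

We build each $h_i$ from $\ell$ *digits*:
$$h_i=\sum_{s=1}^{\ell}g_{i,s},\qquad |g_{i,s}|\le M^s,\qquad g_{i,s}\text{ is }(\eta/\ell)\text{-Lipschitz}.$$
The point $V_d$ has norm $O(M^\ell)$. We take $\ell=\lfloor\log_M(cn)\rfloor$ for a small constant $c$ and translate the grid to center it near the origin. It then always contains the point of level $d$, which is the minimizer.

For $0\le s\le\ell$, put $w_{i,s}=y_i-\sum_{t>s}g_{i,t}$. This is a $2$-Lipschitz function of $y_{\ge i}$. Moreover $w_{i,0}=\psi_i$ and $|w_{i,s}-\psi_i|\le2M^s$.

Let $K=2\|A\|+2$. The *test* $(i,s)$ asks whether $|w_{i,s}(p)|\le KM^s$. The tests are applied in the order
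$$(1,\ell),\dots,(1,0),(2,\ell),\dots,(2,0),\dots,(d,\ell),\dots,(d,0).$$
A probe *reaches* $(i,s)$ if it passes this test and all earlier ones. Its *location* there is $y_{>i}(p)$.

**Observation 4** *If $p$ first fails the test $(i,s)$, then $\psi_i$ has the sign of $w_{i,s}(p)$ throughout $C(p)$. This sign and the restrictions of $h_1,\dots,h_{i-1}$ to $C(p)$ determine the level and sign of $p$. They also determine $f(p)$ if the level is positive. The minimizer passes every test.*

**Proof.** The number $\psi_i(p)$ has the stated sign and absolute value greater than $K-2$. On $C(p)$, the function $\psi_i$ differs from $\psi_i(p)$ by at most $K-2$. So the level is less than $i$, and the rest follows from the definitions. □

**Theorem 3 (Optimality with multiple probes)** *The lower bounds in (A) and (B) hold for randomized searches.*

**Proof.** Let $\Lambda=\lceil\ell/\eta\rceil$ and $\rho_s=\Lambda M^s$. For each $i$, $s$ and $v\in\rho_s\mathbb Z^{d-i}$, choose $\xi_{i,s,v}$ independently and uniformly from $\{1,\dots,M^s\}$. Put
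$$g_{i,s}(u)=\max_v\big(\xi_{i,s,v}-|u-v|/\Lambda\big),\qquad F(p)=e^{\sigma y_1(p)}.$$
Let $C_0=5^d(2K+11)$, assume $M\ge2C_0$, and put $\lambda=C_0/M$. We have $-M^s/2\le g_{i,s}\le M^s$. On the cell of a probe with location $u$, only the at most $5^d$ variables with $|u-v|\le2\rho_s$ matter. By a union bound over them, every real $w$ satisfies
$$\Pr\big[\,|g_{i,s}(u)-w|\le(K+5)M^{s-1}\big]\le\lambda.\tag{2}$$

Whenever a probe reaches $(i,s)$ with $s\ge1$, we expose these variables. The exposed variables, which we call the *history*, determine the next test and, by Observation 4, all answers. Given the history, the other variables remain independent and uniform.

Fix the coins of the search so that it succeeds with probability at least $2/3$ on this random function. Add a final round that probes its output, and let $R$ be the total number of rounds. With $r=\lceil\log k/\log(1/\lambda)\rceil$, we show for large $\ell$ that
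$$R\ge\left(\frac{\ell-O(\log\ell)}{r+O(1)}\right)^d.\tag{3}$$
We may assume $R\le\ell^d$. Choose an integer $\Delta=O(\log\ell)$ with $M^\Delta\ge8\Lambda R$.

*Measuring progress.* A *chain* is an integer vector $(s_1,\dots,s_d)$ with $s_1\ge1$ and $s_i+\Delta\le s_{i+1}$ for all $i$, where $s_{d+1}=\ell+\Delta$. There are at least $(\ell-d\Delta)^d/d!$ chains. Put $\theta_\nu=K+3-\nu/R$. A probe $p$ of round $\nu$ *hits* a chain if
$$|\psi_j(p)|\le\theta_\nu M^{s_j}\tag{4}$$
for all $j$. A probe at the minimizer hits every chain.

Fix a round and condition on the history before it. Given $s_{i+1},\dots,s_d$, consider all $t$ such that some probe of an earlier round reaches $(i,t)$ and satisfies (4), with its own round number, for every $j>i$. Let $b_i$ be the minimum of these $t$ and of $s_{i+1}-\Delta+1$.

If a chain has $s_i\ge b_i$ for some $i$, it has already been hit. Indeed, a probe reaching $(i,t)$ has $|\psi_i|\le(K+2)M^t$, and $|\psi_j|\le K$ for $j<i$. So a chain not yet hit has a *depth vector*
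$$a=(a_1,\dots,a_d),\qquad a_i=b_i-1-s_i\ge0.$$
Each vector $a$ belongs to at most one chain, since it determines $s_d,s_{d-1},\dots,s_1$ in turn. Write $|a|=\sum a_i$.

*A fixed probe $p$ of the current round hits the chain of depth vector $a$ with probability at most $\lambda^{|a|}$.* To prove this, expose all variables of $h_d$, then of $h_{d-1}$, and so on. When we come to $h_i$, the numbers $b_i$ and $s_i,\dots,s_d$ are known. We may suppose that $s_i\ge1$ and that $p$ satisfies (4) for $j>i$.

Let $s_i<t<b_i$. Suppose that an earlier probe $p'$ reached $(i,t)$ at a location within $4\rho_t$ of that of $p$. Since $t+\Delta\le s_{i+1}$, every $j>i$ would satisfy
$$|\psi_j(p')-\psi_j(p)|\le8\Lambda M^t\le M^{s_j}/R.$$
The factors $\theta_\nu$ decrease by $1/R$ per round, so $p'$ would satisfy (4) for $j>i$. This would give $b_i\le t$, a contradiction. Hence the variables governing $g_{i,t}$ at $p$ are unexposed.

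Expose the digits of $h_i$ in decreasing order of $t$, so that $w_{i,t}(p)$ is known before $g_{i,t}$. Condition (4) for $j=i$ forces
$$|w_{i,t}(p)-g_{i,t}(y_{>i}(p))|\le(K+5)M^{t-1}$$
for each of the $a_i$ values $s_i<t<b_i$. By (2), this has conditional probability at most $\lambda^{a_i}$. Multiplying over $i$ proves the claim.

*Counting.* In one round, at most $\binom{r+d}{d}$ new chains with $|a|\le r$ are hit. Since $k\lambda^r\le1$ and $\lambda\le1/2$, the expected number of other new chains is at most
$$\sum_{j\ge1}\binom{r+j+d-1}{d-1}2^{-j}=O\big((r+1)^{d-1}\big).$$
By Markov's inequality, with probability at least $1/2$ the total of these other chains over all rounds is $O(R(r+1)^{d-1})$. This event intersects the event of success. Therefore
$$\frac{(\ell-d\Delta)^d}{d!}\le R\left(\binom{r+d}{d}+O\big((r+1)^{d-1}\big)\right)\le R\,\frac{(r+O(1))^d}{d!},$$
which is (3).

For (A), take $M=\lceil2^{\sqrt{\log_2k}}\rceil$. Then $r,\ell\to\infty$ and $\ell/r\sim\log n/\log k$. For (B), take $M=\lceil2C_0\rceil$. The added round and the bounded values of $n$ are absorbed in the constant, because $\widetilde R_d(n,k)\ge1$. □

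That proof gives away a digit as soon as a probe reaches it. To obtain the golden ratio, the adversary must defend each digit. We use the classical one-variable adversaries in the following form.

**Observation 5** *Let $M$ be large, and let at most $T$ real numbers be presented one at a time. An adversary can answer each immediately so that, at every moment, some rational $\xi\in[0,M^s]$ is consistent with the answers and is farther than $(K+2)M^{s-1}$ from all the numbers. This holds in each of two games:*

1. *The answer to $w$ is the sign of $w-\xi$, and $T=\lfloor\log_2M\rfloor-O(1)$.*
2. *The answers are values in a prescribed open interval, strictly increasing with the distance from $\xi$ on each side of $\xi$, and $T=\lfloor\log_\phi M\rfloor-O(1)$.*

**Proof.** In the first game, always retain the longer part of the current interval, and take $\xi$ near its midpoint.

In the second, maintain $a<x<b$, initially $0,M^s/2,M^s$, with an arbitrary value at $x$. The values decrease up to $x$ and increase after it, and no presented number other than $x$ lies in $(a,b)$. A number outside $(a,b)$, or equal to $x$, receives a compatible value. A new number inside may be made the lowest or not, as we choose.

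Let $\alpha\le\beta$ be the two gap lengths, and put $P=\max(\beta,\phi\alpha)$. Then $\alpha+\beta\le\phi P$. If the new number is in the shorter gap, keep $x$ lowest; the new potential is at least $\beta\ge P/\phi$. If it is in the longer gap, the two choices give potentials at least $\alpha$ and at least $\beta/\phi$, and $\max(\alpha,\beta/\phi)=P/\phi$. So the longer gap always has length $\Omega(M^s\phi^{-T})$, and we take $\xi$ near its midpoint. □

**Theorem 4 (Optimality with a single probe)** *$R_d(n,1)\ge(1-o(1))(\log_2n)^{d-1}(\log_\phi n)/d!$.*

**Proof.** Take $M=\lceil2^{\sqrt{\log_2n}}\rceil$, so that $\ell\sim\log_Mn$ and $\ell/M\le\eta$ for large $n$. At the cost of one probe, the search probes its output. We may assume that it never repeats a probe and that it makes $Q\le M$ probes.

Each digit of $h_1$ is defended by copies of game 2, of length $T_1$. The digits of $h_i$ for $i\ge2$ are defended by copies of game 1, of length $T_i$. In both cases $4^{T_i}\le M^3$, since $\phi^3>4$.

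*The adversary.* For each $(i,s)$ with $s\ge1$, keep a graph on the probes that reach $(i,s)$. Two probes are joined if their locations are within $M^{s+4}$. Some vertices are *anchors*. The anchors are grouped into *clusters*, and each cluster plays its own game. When $p$ reaches $(i,s)$, add it to the graph and apply the first rule that fits.

1. If its component has at least $T_i$ anchors, we call the component *closed*. Fix $\xi$ for all its clusters, if not already fixed, and proceed to the next test.
2. If $i\ge2$ and $y_{\ge i}(p)$ is within $M^{s-1}$ of $y_{\ge i}(p')$ for an anchor $p'$, declare that $p$ fails $(i,s-1)$ with the same sign as $p'$.
3. Otherwise $p$ becomes an anchor. It joins the cluster of the anchor with the nearest location if that location is within $M^{s+4}$, and starts a new cluster if not. Present $w_{i,s}(p)$ to the game of the cluster, and declare that $p$ fails $(i,s-1)$. For $i\ge2$ the game supplies the sign. For $i=1$ it supplies $F(p)\in(s,s+1)$.

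At the end, fix all remaining $\xi$ and define
$$g_{i,s}(u)=\max\Big\{0,\ \max_{p'}\big(\xi_{p'}-|u-y_{>i}(p')|/M\big)\Big\},$$
where $p'$ ranges over the anchors of $(i,s)$, and $\xi_{p'}$ is the number fixed by the cluster of $p'$. These are admissible digits.

*The declared tests are correct.* If an anchor at location $u$ attaches to its nearest anchor $v$, then $|u-v'|\ge|v-v'|/2$ for every earlier anchor $v'$. Each anchor is fewer than $T_i$ attachments away from the founder of its cluster. By induction, anchors of different clusters have locations at least $4^{-T_i}M^{s+4}\ge M^{s+1}$ apart.

Hence $g_{i,s}=\xi_{p'}$ at each anchor $p'$, and so
$$|w_{i,s-1}(p')|>(K+2)M^{s-1}.\tag{5}$$
This justifies rule 3. It also justifies rule 2, because $w_{i,s-1}$ is $2$-Lipschitz.

Under rule 1, only anchors within $M^{s+4}$ of the location of $p$ affect $g_{i,s}$ on $C(p)$. Their $\xi$ have been fixed, and no later anchor can appear so close. Thus $g_{i,s}$ is final on $C(p)$. By Observation 4, the adversary can answer every probe of positive level.

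*The values at level $0$ are consistent.* Give a point of level $0$ *class* $s+1$ if it first fails $(1,s)$, and class $0$ if it reaches $(1,0)$. Points of class $s$ will have values in $(s,s+1)$, as the anchors already do.

If $\sigma(q-p)\ge0$, then, since $y_1=\sum x_j$ and $\eta$ is small,
$$\sigma\big(w_{1,s}(q)-w_{1,s}(p)\big)\ge\tfrac12\|q-p\|_1\quad\text{for all }s.\tag{6}$$
So a point beyond $p$ has class at least that of $p$, and only points of the same class need attention. Inequality (6) also shows that coordinatewise comparable points of class $s\in[1,\ell]$ have locations within $O(M^s)<M^{s+1}$.

Suppose that the new probe is an anchor of $(1,s)$. The earlier comparable probes of class $s$ lie in its component, which was not closed, so they are anchors. By the separation just proved, they belong to its cluster. Game 2 and (6) therefore order their values correctly.

Suppose instead that a new probe of level $0$ is not such an anchor. Then its sign and the signs of all earlier comparable probes of its class are fixed: either the class is $0$ or $\ell+1$, or these probes lie in a closed component. Since "lies beyond" is transitive, a compatible value can be chosen in the interval of its class.

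At the end, extend $F$ to the unprobed points in the same way. By Lemma 1, all answers agree with one totally unimodal function.

*Counting.* Let $N_i(s)$ be the number of anchors of $(i,s)$. The output passes every test, so $N_d(s)\ge T_d$ for all $s$.

Let $i\ge2$. Two anchors of $(i,s)$ are more than $M^{s-1}$ apart in $y_{\ge i}$, by rule 2. The same is true of an anchor of $(i,s)$ and an anchor of $(i,s')$ with $s'<s$, because the first satisfies (5) while the second passes $(i,s-1)$. Consequently, the anchors of all $(i,s)$ with $s\ge t+6$ have locations at $(i-1,t)$ that are pairwise more than $M^{t+5}$ apart.

A component of the graph of $(i-1,t)$ has diameter at most $QM^{t+4}\le M^{t+5}$. These anchors therefore lie in different components. Each of those components is closed, because the anchors passed $(i-1,t-1)$. Hence
$$N_{i-1}(t)\ge T_{i-1}\sum_{s\ge t+6}N_i(s).$$
No probe is an anchor twice, so
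$$Q\ge\sum_tN_1(t)\ge T_1\cdots T_d\binom{\ell-5(d-1)}{d}=(1-o(1))\,\frac{(\log_2n)^{d-1}\log_\phi n}{d!}.\qquad\square$$

## 3 Conclusion and remarks

Theorems 1 and 3 give (A) and (B), and Theorems 2 and 4 give (C). In the range of (A), the speedup of $k$ probes over one, for deterministic search, is
$$(1+o(1))\,\frac{(\log_2k)^d}{d!\,\log_2\phi}.$$
The logarithmic speedup in one variable thus becomes a $d$-th power of the logarithm.

Plain nesting does not attain the leading constants when $d\ge2$. With $k^{1/d}$ probes per level it loses a factor $d^d$. With one probe it loses a factor $d!\,(\log_\phi2)^{d-1}$, as Figure 1 illustrates. The golden ratio enters (C) only once, through the innermost search.

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| nested Fibonacci search | 1.440 | 2.075 | 2.989 | 4.305 |
| optimal deterministic search | 1.440 | 0.720 | 0.240 | 0.060 |

Figure 1: The coefficient of $(\log_2n)^d$ for $k=1$.

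Our results concern total unimodality in fixed dimension. For $d\ge2$, this property neither implies nor follows from being the restriction of a convex function to the grid. We have not determined the leading constant for a fixed $k\ge2$ when $d\ge2$, or for randomized search with a fixed $k$. In those cases (B) gives the order only.
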